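\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\AR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\str}{\mathrm{str}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{Complementarity of user and item similarity\\ in normalized nonnegative models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normalized nonnegative model comes with an operational distance between users and an operational distance between items; see~\cite{stark2015topn}. Both depend on the model, and one table of rating probabilities has many models. We ask which pairs of distances can occur together. A guessing game with two users and two items yields an uncertainty relation: the product of the two distances is at least the bias of that game. Hence, in general, no model reports both similarities faithfully. Our main result is that these $2\times2$ constraints are the only obstruction, up to a factor that we determine. Any user metric and item metric that obey them are respected by an exact model which expands item distances by at most $1+\eps$ and user distances by $O(\eps^{-1}Z\log(2U/Z))$. Here, $U$ is the number of users and $Z\le U$ is the number of possible ratings. The model can be found in expected polynomial time, and the bound is \emph{optimal in $U$, $Z$ and $\eps$ simultaneously}. For like/dislike ratings we also find the worst-case distortion of every individual user metric. Up to an absolute constant, it is the optimal expected stretch of that metric in a random ultrametric.
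\end{abstract}

\section{Introduction}

Recommender systems are often asked for more than predictions. A dating platform wants to tell its members who resembles them, and a shop wants to display products that resemble the one on the screen. It is convenient to read both kinds of similarity off the model that makes the predictions. But then we should know whether the numbers we read off describe the users and items, or whether they merely describe the model.

Normalized nonnegative models~\cite{stark2016expressive,stark2015topn} are a good place to study this issue because their similarity measures have an exact meaning. In~\cite{stark2015topn}, Stark defines the distance between two users through the probability of telling them apart from one rating of the best \emph{hypothetical item}. Likewise, he defines the distance between two items through the probability of telling them apart from one rating by the best \emph{hypothetical user}. Which hypothetical items and users exist is decided by the model. If we admit only the actual items and users, then we obtain two \emph{observable} distances which depend on the data alone. Ideally, a model would reproduce the data and both observable distances.

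Is that possible? More generally, \emph{which pairs of a user distance and an item distance are available among the models of a given table of rating probabilities?} To our knowledge this question has not been posed before. The closest work comes from the foundations of quantum theory, where specific small experiments are known to force a gap between hidden and observable distinguishability~\cite{chaturvedi2020}. We discuss it in section~\ref{sect:related}.

In section~\ref{sect:complementarity} we show that the two similarity measures compete with each other: an inequality on $2\times2$ subtables bounds their product from below. In section~\ref{sect:main} we prove the converse. Whenever two metrics pass all $2\times2$ tests, a single model respects both of them up to a factor that does not depend on the number of items. For 5-star ratings this factor is $O(\log U)$ for the users and $1+\eps$ for the items, for any fixed $\eps>0$. In section~\ref{sect:optimality} we show that our factor is optimal in all of its parameters. In section~\ref{sect:trees} we go beyond the worst case and show that the random hierarchies used in our construction are necessary for every user metric. Finally, in section~\ref{sect:hardness}, we explain why one should not expect a tractable criterion without any loss.

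\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$. There are $U\ge2$ users, $I$ items and $Z\ge2$ possible ratings. The letters $u,v$ denote users and the letters $i,j$ denote items. Minima of vectors and inequalities between vectors are meant entrywise. An \emph{ultrametric} is a metric $\tau$ with $\tau(u,v)\le\max\{\tau(u,u'),\tau(u',v)\}$ for all $u,u',v$, and $\diam_\tau(C)$ is the diameter of a set $C$ with respect to $\tau$. Throughout,
\[
 k:=\min\{U,Z\},\qquad \Lambda:=k\log_2(2U/k).
\]
Thus, $\Lambda=Z\log_2(2U/Z)$ if $Z\le U$, and $\Lambda=U$ otherwise.

\section{Normalized nonnegative models}\label{sect:model}

A \emph{table} specifies for each user $u$ and each item $i$ a probability vector $P_{ui}\in\AR^Z_+$, the distribution of $u$'s rating of $i$. A \emph{normalized nonnegative model} of the table (a \emph{model} for short) consists of
\begin{itemize}
\item a finite sample space $\Omega$, whose elements are called \emph{stereotypes} and whose size is the \emph{dimension},
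\item a probability vector $p_u\in\AR_+^\Omega$ for each user, and
\item a probability vector $E_i(\omega)\in\AR^Z_+$ for each item and each stereotype,
\end{itemize}
such that
\begin{equation}\label{eq:model}
 P_{ui}=\sum_{\omega\in\Omega}p_u(\omega)E_i(\omega)\qquad\text{for all }u,i.
\end{equation}
The \emph{support} of a stereotype is $\supp(\omega)=\{u\,|\,p_u(\omega)>0\}$. The operational distances from sections~5 and~6 of~\cite{stark2015topn} are
\[
 \delta(u,v)=\tfrac12\|p_u-p_v\|_1,\qquad
 \delta(i,j)=\tfrac12\max_{\omega}\|E_i(\omega)-E_j(\omega)\|_1,
\]
and the associated similarities are $1-\delta$. Their observable counterparts are
\[
 d(u,v)=\tfrac12\max_i\|P_{ui}-P_{vi}\|_1,\qquad
 d(i,j)=\tfrac12\max_u\|P_{ui}-P_{uj}\|_1.
\]
By~\eqref{eq:model} and the triangle inequality, $d\le\delta$ for users and for items. The \emph{user distortion} of a model is the least $K\in[1,\infty]$ with $\delta(u,v)\le K\,d(u,v)$ for all $u,v$. The \emph{item distortion} is defined analogously.

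Item distortion $1$ is easy to achieve. We take one stereotype per user and set $E_i(u)=P_{ui}$. That model, however, declares any two users to be completely dissimilar.

\section{An uncertainty relation}\label{sect:complementarity}

Each of the two games in~\cite{stark2015topn} hides either the user or the item. We now hide both. Fix users $u,v$ and items $i,j$.
\begin{enumerate}
\item One fair coin picks a user from $\{u,v\}$. A second fair coin picks an item from $\{i,j\}$.
\item The chosen user rates the chosen item, and the player sees nothing but the rating.
\item The player must say whether the chosen pair lies in $\{(u,i),(v,j)\}$ or in $\{(u,j),(v,i)\}$.
\end{enumerate}
The player has to distinguish $\frac12(P_{ui}+P_{vj})$ from $\frac12(P_{uj}+P_{vi})$. Hence, the optimal success probability is $\frac12(1+\beta)$, where the \emph{bias} $\beta$ is
\[
 \beta(u,v;i,j)=\tfrac14\|P_{ui}-P_{vi}-P_{uj}+P_{vj}\|_1.
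\]
The bias is observable, and by the triangle inequality,
\begin{equation}\label{eq:min}
 \beta(u,v;i,j)\le\min\{d(u,v),d(i,j)\}.
\end{equation}
For the distances of a model, the minimum can be replaced by the product.

\begin{lemma}\label{lem:uncertainty}
In every model, $\delta(u,v)\,\delta(i,j)\ge\beta(u,v;i,j)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:model}, $P_{ui}-P_{vi}-P_{uj}+P_{vj}=\sum_\omega(p_u(\omega)-p_v(\omega))(E_i(\omega)-E_j(\omega))$. The $l_1$ norm of this sum is at most $2\delta(u,v)\cdot2\delta(i,j)$.
\end{proof}

For example, let $U=I=Z=2$, and assume that $u$ likes $i$ with probability
\begin{equation}\label{eq:example}
 \tfrac12\bigl(1+(-1)^{u+i}t\bigr)
\end{equation}
for some small $t>0$. Both observable distances equal $t$, and so does the bias. Thus, in every model, one of the two distances is at least $\sqrt t$. If a model gets the distance between the users right, then it must report that the two almost identical items are perfectly distinguishable, and vice versa.

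\section{Which similarity measures can occur together}\label{sect:main}

Let $\rho$ be a pseudometric on the users and let $\sigma$ be a pseudometric on the items. We call $(\rho,\sigma)$ \emph{compatible} with a table if for all $u,v,i,j$,
\begin{equation}\label{eq:compatible}
 d(u,v)\le\rho(u,v),\qquad d(i,j)\le\sigma(i,j),\qquad \beta(u,v;i,j)\le\rho(u,v)\,\sigma(i,j).
\end{equation}
Compatibility can be checked by looking at two users and two items at a time. We have just seen that the distances of any model are compatible with its table. Our main theorem is the converse.

\begin{theorem}\label{thm:main}
Let $(\rho,\sigma)$ be compatible with a table and let $0<\eps\le1$. Then the table has a model of dimension at most $U^3$ such that for all $u,v,i,j$,
\[
 \min\{1,\rho(u,v)\}\le\delta(u,v)\le\frac{2000\,\Lambda}{\eps}\,\rho(u,v),
 \qquad \delta(i,j)\le(1+\eps)\,\sigma(i,j).
\]
The vectors $p_u$ are constructed from $\rho$, $Z$ and $\eps$ alone. For rational input, the model can be computed in expected polynomial time.
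\end{theorem}

If desired, we can also enforce $\delta(i,j)\ge\min\{1,\sigma(i,j)\}$. For each item $l$ we append a stereotype with empty support which rates $i$ with $1$ with probability $\min\{1,\sigma(i,l)\}$, and with $2$ otherwise.

Theorem~\ref{thm:main} determines the trade-off between the two distortions for each table. Set
\[
 \chi:=\max_{u,v,i,j}\frac{\beta(u,v;i,j)}{d(u,v)\,d(i,j)}\qquad(0/0:=0).
\]

\begin{corollary}\label{cor:tradeoff}
The following holds for every table.
\begin{enumerate}
\item[(a)] If a model has user distortion $K$ and item distortion $L$, then $KL\ge\chi$. Conversely, for all finite $K,L\ge1$ with $KL\ge\chi$, some model has user distortion at most $2000\Lambda K$ and item distortion at most $2L$.
\item[(b)] For every $0<\alpha<1$, some model satisfies $\delta(u,v)\le2000\Lambda\,d(u,v)^{\alpha}$ and $\delta(i,j)\le2\,d(i,j)^{1-\alpha}$ for all $u,v,i,j$.
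\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is Lemma~\ref{lem:uncertainty}. The pair $(Kd,Ld)$ is compatible by the definition of $\chi$, and the pair $(d^\alpha,d^{1-\alpha})$ is compatible by~\eqref{eq:min}. Apply Theorem~\ref{thm:main} with $\eps=1$.
\end{proof}

Letting $t\to0$ in~\eqref{eq:example}, we see that (b) fails for any two exponents whose sum exceeds $1$. Choosing $K=1$ in (a), we see that every table has a model with user distortion $O(\Lambda)$. Note also that the vectors $p_u$ in Theorem~\ref{thm:main} are not fitted to the items. They remain valid when new items arrive, as long as the enlarged table satisfies~\eqref{eq:compatible} with the same $\rho$.

\subsection{Algorithm}

We arrange the users in a random hierarchy of clusters and assign one stereotype to each cluster. That stereotype accounts for the behavior that is common to the cluster and not yet accounted for by larger clusters. The behavior common to a set $C$ of users is $\min_{u\in C}P_{ui}$. To control how much probability is lost in this minimum, we define the \emph{width}
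\[
 W(C):=\sup_F\ \sum_{z=1}^Z\Bigl(\max_{u\in C}F_z(u)-\min_{u\in C}F_z(u)\Bigr).
\]
The supremum is over all $F:[U]\to\AR^Z$ with $\|F(u)-F(v)\|_1\le\rho(u,v)$ for all $u,v$. Clearly,
\begin{equation}\label{eq:width}
 \diam_\rho(C)\le W(C)\le Z\,\diam_\rho(C).
\end{equation}
We call an ultrametric $\tau$ on $[U]$ \emph{admissible} if its nonzero values are integer powers of $2$ and $W(C)\le\diam_\tau(C)$ for all nonempty $C$. By~\eqref{eq:width}, this implies $\tau\ge\rho$. In the next two lemmas, $\rho$ is a metric.

\begin{lemma}\label{lem:hierarchy}
There is a random admissible ultrametric $\tau$ with $\EE\,\tau(u,v)\le80\Lambda\,\rho(u,v)$ for all $u,v$. Its distribution is supported on at most $\binom U2+1$ ultrametrics and can be computed in expected polynomial time.
\end{lemma}

\begin{algorithm}
\caption{Model associated with an admissible ultrametric $\tau$}\label{alg:model}
\begin{algorithmic}[1]
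\State Call the closed balls of $\tau$ \emph{clusters}. They form a tree with root $[U]$ whose leaves are the singletons.
\State Set $A=24/\eps$ and $w_C=\min\{1,A\,\diam_\tau(C)\}$. Let $\Omega$ be the set of clusters with $w_C<1$.
\State For $C\in\Omega$ and all items $i$, set $m_{Ci}=\min_{u\in C}P_{ui}$ and $q_{Ci}=m_{Ci}/\|m_{Ci}\|_1$.
\State For $C\in\Omega$ with parent $B$, set $p_u(C)=w_B-w_C$ if $u\in C$, set $p_u(C)=0$ otherwise, and set
\[
 E_i(C)=\frac{(1-w_C)\,q_{Ci}-(1-w_B)\,q_{Bi}}{w_B-w_C}.
\]
If $C$ is the root, use $w_B=1$. Whenever $w_B=1$, omit the term containing $q_{Bi}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:model}
Let $(\rho,\sigma)$ be compatible with the table and let $\tau$ be admissible. Then Algorithm~\ref{alg:model} returns a model of dimension at most $2U-1$ with $\delta(u,v)=\min\{1,24\,\tau(u,v)/\eps\}$ and $\delta(i,j)\le(1+\eps)\sigma(i,j)$.
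\end{lemma}

We prove these lemmas in appendices~\ref{app:hierarchy} and~\ref{app:model}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Users with $\rho(u,v)=0$ have identical rows. We merge them, which does not increase $\Lambda$. If only one user remains, then one stereotype suffices. Otherwise we run Algorithm~\ref{alg:model} for each ultrametric from Lemma~\ref{lem:hierarchy}. We form the disjoint union of the sample spaces and weight each block of $p_u$ by the probability of its ultrametric. This is a model of dimension at most $(2U-1)(\binom U2+1)\le U^3$. Its item distances are maxima over the blocks, so they are at most $(1+\eps)\sigma$. Its user distances are $\EE\min\{1,24\tau/\eps\}$, which lies between $\min\{1,\rho\}$ and $1920\Lambda\rho/\eps$.
\end{proof}

\section{Optimality}\label{sect:optimality}

The factor in Theorem~\ref{thm:main} is a product of three terms, namely $1/\eps$, $k$ and $\log_2(2U/k)$. One might hope that these losses occur for different tables and therefore only add up. In fact they multiply.

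\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $U,Z\ge2$.
\begin{enumerate}
\item[(a)] There is a table all of whose models have user distortion at least $c\Lambda$.
\item[(b)] For every $0<\eps\le1$ there are a table and a compatible pair of metrics $(\rho,\sigma)$ with the following property. Every model with $\delta(i,j)\le(1+\eps)\sigma(i,j)$ for all $i,j$ has two users $u\ne v$ with $\delta(u,v)\ge c\,\eps^{-1}\Lambda\,\rho(u,v)$.
\end{enumerate}
\end{theorem}

The dimension of the models is unrestricted here. We prove Theorem~\ref{thm:lower} in appendix~\ref{app:lower}. The idea is that a group of users cannot share a stereotype if each rating of some item is ruled out by one of them. We place the users on an expander and supply such an item for every well-separated group. This forces all supports to be small, and by expansion, some neighboring users then receive distant vectors.

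\section{Relation to random tree embeddings}\label{sect:trees}

The user distance of a model is an $l_1$ metric, and some metrics need distortion $\Omega(\log U)$ in $l_1$~\cite{llr1995}. It is tempting to conclude that embeddability into $l_1$ governs the user distortion. The correct invariant is a different one. Let $\str(\rho)$ be the least $s$ for which there is a random ultrametric $\tau$ with $\tau\ge\rho$ always and $\EE\tau\le s\rho$. This is the optimal expected stretch studied in~\cite{bartal1996,frt2004}.

\begin{theorem}\label{thm:instance}
Let $\rho$ be any metric on $[U]$ with diameter at most $1$.
\begin{enumerate}
\item[(a)] Apart from the running time, Theorem~\ref{thm:main} holds with $48\,Z\,\str(\rho)$ in place of $2000\Lambda$.
\item[(b)] There is a table with $Z=2$ and observable user distance $\rho$ all of whose models have user distortion at least $\str(\rho)/192$.
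\end{enumerate}
\end{theorem}

The proof is in appendix~\ref{app:instance}. By~\eqref{eq:min}, the observable user distance is always compatible with the item metric that equals $1$ on all pairs of distinct items. Hence, among the like/dislike tables with observable user distance $\rho$, the worst value of the optimal user distortion lies between $\str(\rho)/192$ and $96\,\str(\rho)$.

Consider for instance users who are evenly spaced on a line, $\rho(u,v)=|u-v|/(U-1)$. This metric embeds isometrically into $l_1$. Let $\tau\ge\rho$ be an ultrametric and let $\ell\in[U-1]$. Any $\ell$ consecutive pairs of neighbors contain a pair with $(U-1)\tau\ge\ell$, so at least a fraction $1/(2\ell)$ of the neighboring pairs have that property. Summing over $\ell$ gives $\str(\rho)\ge\frac12\ln U$. Thus, the logarithm is unavoidable even if taste is one-dimensional. The items in our proof are single-peaked in this case.

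\section{Computational complexity}\label{sect:hardness}

Conditions~\eqref{eq:compatible} can be checked in polynomial time. In contrast, the lossless version of our question is intractable even if we ignore item distances.

\begin{theorem}\label{thm:np}
It is NP-hard to decide whether a rational table has a model with user distortion $1$.
\end{theorem}

Appendix~\ref{app:np} contains the short reduction from $l_1$-embeddability.

\section{Related work}\label{sect:related}

Normalized nonnegative models were introduced for recommendation in~\cite{stark2016expressive}, and the two similarity measures in~\cite{stark2015topn}. The latter paper stresses that similarities derived from a matrix factorization depend on the chosen factorization, and it describes special tables whose representation in dimension $Z$ is unique. We have described the remaining freedom for arbitrary tables.

The same objects are called \emph{ontological models} in quantum foundations. Harrigan, Rudolph and Aaronson~\cite{harrigan2007} construct such models for arbitrary tables and study their dimension. Chaturvedi and Saha~\cite{chaturvedi2020} propose the principle that hidden and observable distinguishability agree, and they violate it with few qubit states. They also note that the principle can be violated for measurements (our items) only under an additional assumption, such as its validity for preparations (our users). That is a qualitative precursor of section~\ref{sect:complementarity}. Marvian~\cite{marvian2020} bounds the hidden distance between mixtures of preparations that are observably identical. These works concern additive gaps, mainly for quantum data. We know of no earlier converse in the sense of Theorem~\ref{thm:main}. The argument that states have no common support if they jointly rule out all outcomes is taken from~\cite{pbr2012,bclm2014}.

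If we forget the table and only ask for vectors $p_u$ with approximately prescribed distances, then we arrive at \emph{metric embeddings}. Distortion $O(\log U)$ in $l_1$ is due to Bourgain~\cite{bourgain1985}. The matching expander argument~\cite{llr1995} is reused in appendix~\ref{app:lower}. Theorem~\ref{thm:main} demands more from the embedding. Applied with $\sigma=1$ on distinct items, it says that \emph{every} channel with $Z$ outputs that is $1$-Lipschitz from $\rho$ to total variation is a post-processing, in the sense of Blackwell~\cite{blackwell1953}, of the single channel $u\mapsto p_u$. For $Z=2$, Theorem~\ref{thm:instance} shows that this requirement characterizes the stretch in Bartal's random ultrametrics~\cite{bartal1996}.

Lemma~\ref{lem:hierarchy} uses the random partitions of~\cite{ckr2005} and the analysis of Fakcharoenphol, Rao and Talwar~\cite{frt2004}. Combining their theorem directly with~\eqref{eq:width} gives $O(Z\log U)$. To reach the optimal bound we grow clusters around pieces of a minimum spanning tree instead of around points. Distributions over few trees go back to~\cite{ccggp1998}. The last step of appendix~\ref{app:instance} is the correlated sampling of~\cite{kt2002,holenstein2009}.

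Splitting off the entrywise minimum of a family of distributions is \emph{Doeblin minorization}; see~\cite{makur2023} for its relation to erasure channels. Algorithm~\ref{alg:model} does this along a hierarchy while controlling the dependence on the item. Finally, the third condition in~\eqref{eq:compatible} is a \emph{mixed Lipschitz} condition. Coifman and Gavish~\cite{coifman2011} use conditions of that kind to approximate matrices in tensor Haar bases. Their expansions have signs, whereas we need an exact, nonnegative and normalized factorization.

\section{Conclusion}

User similarity and item similarity in normalized nonnegative models are complementary. Their trade-off can be read off the $2\times2$ subtables of the data, up to a factor of optimal order $\eps^{-1}\Lambda$. In particular, the observable number $\chi$ tells us, before any model is fitted, whether both similarity measures can be trusted at once. Our lower bounds apply to exact models of every dimension. Our upper bounds assume a complete table (for example, the predictions of a trained system) and use up to $U^3$ stereotypes. We leave open how the trade-off changes when the dimension must also be small.

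\appendix

\section{Proof of Lemma~\ref{lem:hierarchy}}\label{app:hierarchy}

\emph{Construction.} Let $T$ be a minimum spanning tree of $([U],\rho)$. We use the standard fact that no edge on the path in $T$ from $u$ to $v$ is longer than $\rho(u,v)$. Take a closed walk that traverses each edge of $T$ twice, and cut it into $N=\lceil(U-1)/k\rceil\le2U/k$ walks of at most $2k$ steps. These walks span subtrees $T_1,\dots,T_N$. Each has at most $2k$ edges, and together they cover all users. We write $\rho(u,T_a)$ for the distance from $u$ to the nearest vertex of $T_a$.

Choose a uniformly random order of $[N]$ and, independently, a uniform $\lambda\in[\frac12,1)$. For $t\in\mathbb Z$ set $r_t=2^t/(4k)$. The \emph{label} of $u$ at level $t$ is the pair $(H,a)$, where
\begin{itemize}
\item $H$ is the component of $u$ after all edges longer than $r_t$ are deleted from $T$, and
\item $a$ is the first index in the random order with $\rho(u,T_a)\le\lambda r_t$.
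\end{itemize}
Distinct users have different labels for all sufficiently small $t$ and equal labels for all sufficiently large $t$. For $u\neq v$ we define
\[
 \tau(u,v):=\max\{2^{t+1}\,|\,\text{the labels of $u$ and $v$ differ at level $t$}\}.
\]
If the labels of $u$ and $v$ differ, then any third label differs from one of them. Hence, $\tau$ is an ultrametric.

\emph{Admissibility.} Singletons have width $0$. Let $\diam_\tau(C)=2^t$. Then all users in $C$ have the same label $(H,a)$ at level $t$. For $u\in C$ choose a vertex $x(u)$ of $T_a$ with $\rho(u,x(u))\le r_t$. By the fact above, $x(u)\in H$. Thus, all $x(u)$ lie in $S:=T_a\cap H$. Being an intersection of subtrees of $T$, the graph $S$ is connected. It has at most $2k$ edges, each of length at most $r_t$. For every $F$ in the definition of the width,
\[
 \max_CF_z-\min_CF_z\ \le\sum_{\text{edges }xy\text{ of }S}|F_z(x)-F_z(y)|\ +\ 2\max_{u\in C}|F_z(u)-F_z(x(u))|.
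\]
We sum over $z$. The first term contributes at most $2kr_t$. The sum of the maxima is at most $Zr_t$. It is also at most $\sum_{u\in C}\|F(u)-F(x(u))\|_1\le Ur_t$. Therefore, $W(C)\le4kr_t=2^t$.

\emph{Expected stretch.} Fix $u\ne v$. By the definition of $\tau$,
\begin{equation}\label{eq:stretch}
 \EE\,\tau(u,v)\le8k\sum_tr_t\,\PP[\text{the labels of $u$ and $v$ differ at level $t$}].
\end{equation}
The components of $u$ and $v$ can differ only if $r_t<\rho(u,v)$. These levels contribute at most $2\rho(u,v)$ to the sum.

To treat the indices, let $l_a\le l'_a$ be the two numbers $\rho(u,T_a)$ and $\rho(v,T_a)$, so that $l'_a-l_a\le\rho(u,v)$. Renumber the subtrees such that $l_1\le\dots\le l_N$. Consider the first index $a$ in the random order with $l_a\le\lambda r_t$. If also $l'_a\le\lambda r_t$, then both users choose $a$. Hence, their indices can differ only if there is an $a$ such that $l_a\le\lambda r_t<l'_a$ and $a$ comes first among $1,\dots,a$. These two events are independent. The second has probability $1/a$, but we will only use
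\begin{equation}\label{eq:first}
 \PP[a\text{ comes first among }1,\dots,a]\le2/a.
\end{equation}
The number $\lambda r_t$ is uniform on $[r_t/2,r_t)$, and these intervals partition $(0,\infty)$. It follows that $\sum_tr_t\,\PP[l_a\le\lambda r_t<l'_a]=2(l'_a-l_a)\le2\rho(u,v)$. Inserting this into~\eqref{eq:stretch},
\[
 \frac{\EE\,\tau(u,v)}{\rho(u,v)}\le8k\Bigl(2+\sum_{a=1}^N\frac4a\Bigr)\le8k\bigl(6+4\ln(2U/k)\bigr)\le80\Lambda.
\]

\emph{Computation.} Draw a list of $\lceil3N\ln(2U^2N)\rceil$ independent uniform orders. By the Chernoff bound $\PP[X\ge2\EE X]\le e^{-\EE X/3}$ and a union bound over $u,v,a$, with probability at least $\frac12$ the uniform distribution on that list satisfies all inequalities~\eqref{eq:first}. We check this, repeat until it holds, and then use the list in place of a uniform order.

Each positive number $\rho(u,T_a)$ equals $\lambda r_t$ for exactly one pair $(\lambda,t)$. So $[\frac12,1)$ splits into at most $UN+1$ intervals on which, for each order, all labels are constant. Only levels with $r_t$ between half the smallest distance and four times the largest distance need to be inspected. Hence, we can list the distribution of $\tau$ in polynomial time. Finally, we regard ultrametrics as vectors with $\binom U2$ entries. By Carath\'eodory's theorem, we can reduce the support to $\binom U2+1$ of them without changing the mean. This amounts to finding a basic feasible solution of a linear program. \qed

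\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

Every inner node of the cluster tree has at least two children, so $|\Omega|\le2U-1$. For $C\in\Omega$, admissibility gives $W(C)\le w_C/A\le1/24$. Set $\eta_{Ci}:=1-\|m_{Ci}\|_1$. By~\eqref{eq:compatible}, the map $F(u)=P_{ui}/2$ is allowed in the definition of the width. Thus, for any $u\in C$,
\begin{equation}\label{eq:eta}
 \eta_{Ci}=\|P_{ui}-m_{Ci}\|_1\le2W(C)\le w_C/12.
\end{equation}
In particular, $q_{Ci}$ is well defined.

\emph{The output is a model.} The entries of $E_i(C)$ sum to $1$. If $w_B=1$, then $E_i(C)=q_{Ci}\ge0$. If $w_B<1$, then $w_C\le w_B/2$ because the nonzero values of $\tau$ are powers of $2$. Moreover, $q_{Ci}\ge m_{Ci}\ge m_{Bi}=(1-\eta_{Bi})q_{Bi}$. By~\eqref{eq:eta},
\[
 (1-w_C)q_{Ci}\ge(1-w_C-\eta_{Bi})q_{Bi}\ge(1-w_B)q_{Bi},
\]
so again $E_i(C)\ge0$. The stereotypes containing $u$ form a chain which ends in $\{u\}$, where $w_{\{u\}}=0$ and $q_{\{u\}i}=P_{ui}$. Telescoping along this chain yields $\sum_Cp_u(C)=1$ and $\sum_Cp_u(C)E_i(C)=P_{ui}$.

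\emph{User distances.} Let $C$ be the smallest cluster containing $u$ and $v$, so that $\diam_\tau(C)=\tau(u,v)$. The vectors $p_u$ and $p_v$ agree on the stereotypes containing $C$, whose total weight is $1-w_C$. Elsewhere their supports are disjoint. Hence, $\delta(u,v)=w_C$.

\emph{Item distances.} Fix $i,j$ and abbreviate $\sigma=\sigma(i,j)$. For $u\in C\in\Omega$ set $e_{Ci}:=q_{Ci}-P_{ui}$. We claim that
\begin{equation}\label{eq:error}
 \|e_{Ci}-e_{Cj}\|_1\le16\,\sigma W(C)\le16\,\sigma w_C/A.
\end{equation}
To prove this, we drop the index $C$ and set $b_i:=P_{ui}-m_i=\max_{v\in C}(P_{ui}-P_{vi})$. By the third condition in~\eqref{eq:compatible}, the map $G(v):=P_{vi}-P_{vj}$ satisfies $\|G(v)-G(v')\|_1\le4\sigma\rho(v,v')$. Therefore,
\[
 |\eta_i-\eta_j|\le\|b_i-b_j\|_1\le\sum_z\max_{v\in C}|G_z(u)-G_z(v)|\le4\sigma W(C).
\]
From $P_{ui}=(1-\eta_i)q_i+b_i$ we get $e_i=\eta_iq_i-b_i$. By the second condition in~\eqref{eq:compatible}, $\|q_i-q_j\|_1\le2\sigma+\|e_i-e_j\|_1$. Using~\eqref{eq:eta},
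\begin{align*}
 \|e_i-e_j\|_1&\le\eta_i\|q_i-q_j\|_1+|\eta_i-\eta_j|+\|b_i-b_j\|_1\\
 &\le2W(C)\,\|e_i-e_j\|_1+12\,\sigma W(C).
\end{align*}
This implies~\eqref{eq:error} because $W(C)\le1/24$.

Now let $C\in\Omega$ and $u\in C$. If $w_B=1$, then $E_i(C)=P_{ui}+e_{Ci}$ and hence $\|E_i(C)-E_j(C)\|_1\le2\sigma+16\sigma/A$. If $w_B<1$, then we use the same $u$ for $B$ and $C$ to write
\[
 E_i(C)=P_{ui}+\frac{(1-w_C)e_{Ci}-(1-w_B)e_{Bi}}{w_B-w_C}.
\]
By~\eqref{eq:error} and $w_C\le w_B/2$,
\[
 \|E_i(C)-E_j(C)\|_1\le2\sigma+\frac{16\sigma}{A}\cdot\frac{w_B+w_C}{w_B-w_C}\le2\sigma+\frac{48\sigma}{A}=2(1+\eps)\sigma.
\]
We conclude that $\delta(i,j)\le(1+\eps)\sigma$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the existence of expanders (see~\cite{hlw2006}) in the following form. There is $h>0$ such that for every $U\ge2$, some graph on $[U]$ has maximum degree at most $4$ and at least $h|X|$ edges leaving each set $X$ with $|X|\le U/2$. (Take a cubic expander for large even $U$, attach a leaf for large odd $U$, and take a path for small $U$.) This graph has at most $2U$ edges. We denote its shortest-path metric by $g$. For $x\in\AR^U_+$,
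\begin{align}
 \sum_{\text{edges }uv}|x_u-x_v|&\ge h\sum_ux_u\qquad\text{if $x$ has at most $U/2$ nonzero entries},\label{eq:exp1}\\
 \sum_{\text{edges }uv}|x_u-x_v|&\ge\frac hU\sum_{u<v}|x_u-x_v|.\label{eq:exp2}
\end{align}
Both inequalities hold for indicator vectors by expansion, and they follow in general by integrating over the level sets of $x$. Set
\[
 n:=\min\bigl\{\max\{2,Z-1\},\ \lfloor U/2\rfloor+1\bigr\},\qquad
 R:=1+\Bigl\lfloor\log_5\frac{U}{2(n-1)}\Bigr\rfloor.
\]
Then $n\ge2$, $k/2\le n\le k$, $R\ge1$ and $5^R>U/(2k)$. Hence, $\log_2(2U/k)\le5R$ and
\begin{equation}\label{eq:nR}
 nR\ge\Lambda/10.
\end{equation}

We call a tuple $S=(s_1,\dots,s_n)$ of users \emph{separated} if $g(s_y,s_z)\ge R$ for $y\ne z$. A set that contains no separated tuple is covered by $n-1$ balls of radius $R-1$, so it has at most $(n-1)5^{R-1}\le U/2$ elements. In particular, separated tuples exist. Moreover, we can apply~\eqref{eq:exp1} to $x_u=p_u(\omega)$ and sum over $\omega$ to obtain the following statement.
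\begin{itemize}
\item[($*$)] If no support of a stereotype contains a separated tuple, then $\delta(u,v)\ge h/4$ for some edge $uv$.
\end{itemize}

\emph{Proof of (a).} Let $\pi$ be the uniform distribution on the ratings $[n]$, and let $\pi_z$ be the uniform distribution on $[n]\setminus\{z\}$. We introduce one item for each separated tuple $S$, with rating distributions
\[
 Q_{uS}:=\pi+\sum_{z=1}^n\phi_z(u)(\pi_z-\pi),\qquad\phi_z(u):=\max\{0,\,1-2g(u,s_z)/R\}.
\]
For each $u$, at most one $\phi_z(u)$ is nonzero. Hence, $Q_{uS}$ is a probability vector with $Q_{uS}\le2\pi$. Since $\frac12\|\pi_z-\pi\|_1=1/n$,
\begin{equation}\label{eq:Qlip}
 \tfrac12\|Q_{uS}-Q_{vS}\|_1\le\frac1n\sum_z|\phi_z(u)-\phi_z(v)|\le\frac{4g(u,v)}{nR}.
\end{equation}
User $s_z$ never rates $S$ with $z$, and nobody uses a rating above $n$. If $\supp(\omega)$ contained $S$, then~\eqref{eq:model} would force all entries of $E_S(\omega)$ to vanish, which is impossible. By ($*$), \eqref{eq:Qlip} and~\eqref{eq:nR}, the user distortion is at least $hnR/16\ge h\Lambda/160$.

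\emph{Proof of (b).} Set $\rho:=8\eps g/(nR)$. In each of three cases we define a table and a metric $\sigma$ such that $(\rho,\sigma)$ is compatible. We then show that $\delta(i,j)\le(1+\eps)\sigma(i,j)$ for all $i,j$ forces $\delta(u,v)\ge h/16$ on some edge. By~\eqref{eq:nR}, this proves the theorem with $c=h/1280$. In the last two cases we use the following consequence of~\eqref{eq:min}: the pair $(\rho,\sigma)$ is compatible if $d(u,v)\le\rho(u,v)/2$ for all $u,v$ and $\sigma(i,j)\ge\max\{d(i,j),\frac12\}$ for all $i\ne j$.

\emph{Case 1: $\eps>\frac12$.} We take the table $Q$ and $\sigma=1$ on distinct items. Compatibility follows from~\eqref{eq:Qlip} and~\eqref{eq:min}, and we have seen that ($*$) applies.

\emph{Case 2: $\eps\le\frac12$ and $Z\ge3$.} Here $n<Z$. Let $\mathbf e_Z$ be the point mass at the rating $Z$. We use the items $S$ and one reference item $0$, with
\[
 P_{uS}:=(1-\eps)\mathbf e_Z+\eps Q_{uS},\qquad P_{u0}:=\pi,
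\]
and we set $\sigma=1-\eps$ on distinct items. By~\eqref{eq:Qlip}, $d(u,v)\le\rho(u,v)/2$. Furthermore, $d(S,S')\le\eps\le1-\eps$, and $d(S,0)=1-\eps$ because $\eps Q_{uS}\le\pi$. Thus, $(\rho,\sigma)$ is compatible. If $\supp(\omega)$ contained $S$, then $E_S(\omega)=\mathbf e_Z$, whereas $E_0(\omega)$ would vanish at $Z$. This would give $\delta(S,0)=1>(1+\eps)(1-\eps)$. Hence, ($*$) applies.

\emph{Case 3: $\eps\le\frac12$ and $Z=2$.} Here $n=2$. We use an item $\top$ that everybody likes, an item $\bot$ that nobody likes, and for each $s\in[U]$ an item that $u$ likes with probability
\[
 f_s(u):=\tfrac12-\eps+2\eps\min\{1,g(u,s)/R\}.
\]
Set $\sigma(\top,\bot)=1$, and $\sigma=\frac12+\eps$ for all other pairs of distinct items. This is a metric because its nonzero values lie in $[\frac12,1]$. It dominates the observable item distance, and $d(u,v)\le2\eps g(u,v)/R=\rho(u,v)/2$. So $(\rho,\sigma)$ is compatible.

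A stereotype with nonempty support always likes $\top$ and never likes $\bot$. By the bound on item distances, its probability of liking item $s$ differs from $\frac12$ by at most $(1+\eps)(\frac12+\eps)-\frac12\le2\eps$. By~\eqref{eq:model}, $|f_s(u)-f_s(v)|\le4\eps\,\delta(u,v)$. Choosing $s=u$ shows that $\delta(u,v)\ge\frac12$ whenever $g(u,v)\ge R$. Balls of radius $R-1$ contain at most $U/2$ users, so $\sum_{u<v}\delta(u,v)\ge U^2/8$. Summing~\eqref{eq:exp2} over the stereotypes, we get $\sum_{\text{edges }uv}\delta(u,v)\ge hU/8$. Thus, some edge has $\delta(u,v)\ge h/16$. \qed

\section{Proof of Theorem~\ref{thm:instance}}\label{app:instance}

\emph{Proof of (a).} In the definition of $\str(\rho)$ we may truncate all ultrametrics at $1$. By compactness and Carath\'eodory's theorem, the optimum is attained by some $\tau_0$ that is supported on at most $\binom U2+1$ ultrametrics. Let $\tau$ be $Z\tau_0$ with its nonzero values rounded up to powers of $2$. This is an ultrametric, it is admissible by~\eqref{eq:width}, and $\EE\tau\le2Z\,\str(\rho)\rho$. We use it in place of Lemma~\ref{lem:hierarchy} in the proof of Theorem~\ref{thm:main}.

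\emph{Proof of (b).} Choose an integer $t_0$ with $2^{t_0+1}\le\min_{u\ne v}\rho(u,v)$. From now on, $t$ ranges over $t_0,\dots,0$. For each $s\in[U]$ and each $t$ we introduce an item $(s,t)$ which $u$ likes with probability
\[
 \max\{0,\,2^t-\rho(u,s)\}.
\]
These functions of $u$ are $1$-Lipschitz, and the items $(s,0)$ show that the observable user distance equals $\rho$. Fix any model of this table. We are going to construct a random ultrametric $\tau\ge\rho$ with
\begin{equation}\label{eq:goal}
 \EE\,\tau(u,v)\le192\,\delta(u,v)\qquad\text{for all }u,v.
\end{equation}
This proves (b).

\emph{Step 1: stereotypes with small support.} Let $\Omega_t$ be the set of stereotypes whose support is nonempty and has $\rho$-diameter less than $2^{t+1}$. Set $\Omega_{t_0-1}:=\emptyset$. If $\omega$ likes the item $(s,t)$ with positive probability, then so does every user in $\supp(\omega)$. Hence, $\supp(\omega)$ lies in the open ball of radius $2^t$ around $s$. User $s$ likes $(s,t)$ with probability $2^t$. Therefore, all user vectors lie in the convex set
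\[
 \mathcal P:=\{p\in\AR^\Omega_+\,|\,\|p\|_1=1\text{ and }p(\Omega_t)\ge2^t\text{ for all }t\}.
\]

\emph{Step 2: distributing the weight over the levels.} The sets $\Omega_t$ are nested. If we used all of $\Omega_t$ at level $t$, then a single stereotype would be charged once per level. To avoid this, we split each $p\in\mathcal P$ into portions $a_t$. Let $p^{(t)}$ agree with $p$ on $\Omega_t\setminus\Omega_{t-1}$ and vanish elsewhere. Starting from $y_{t_0-1}=0$, define
\[
 x_t=y_{t-1}+p^{(t)},\qquad\theta_t=\frac15\sqrt{\frac{2^t}{\|x_t\|_1}},\qquad a_t=\theta_tx_t,\qquad y_t=(1-\theta_t)x_t.
\]
Set $M_t=p(\Omega_t)\ge2^t$. We show by induction that all these vectors are nonnegative and that $\|x_t\|_1\ge M_t/2$. If this holds below level $t$, then $\|x_{t'}\|_1\le M_t$ for $t'<t$, and
\[
 \|x_t\|_1=M_t-\sum_{t'<t}\tfrac15\sqrt{2^{t'}\|x_{t'}\|_1}\ \ge\ M_t-\frac{1+\sqrt2}{5}\sqrt{2^tM_t}\ \ge\ \frac{M_t}2.
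\]
Thus, $\theta_t\le\sqrt2/5<1$, which completes the induction. It follows that $a_t$ is supported on $\Omega_t$, that $0\le a_t\le p$, and that
\begin{equation}\label{eq:mass}
 \|a_t\|_1=\tfrac15\sqrt{2^t\|x_t\|_1}\ge2^t/8.
\end{equation}

\emph{Step 3: the splitting is stable.} Let $p$ move along the segment from $p_u$ to $p_v$ in unit time, and denote derivatives by dots. All quantities are differentiable because $\|x_t\|_1$ is the sum of the entries of $x_t$ and is positive. We have
\[
 \dot\theta_t=-\frac{\theta_t}{2\|x_t\|_1}\sum_\omega\dot x_t(\omega),\qquad\text{so that}\qquad\|\dot\theta_tx_t\|_1\le\frac{\theta_t}2\|\dot x_t\|_1.
\]
Therefore, $\|\dot a_t\|_1\le\frac32\theta_t\|\dot x_t\|_1$ and $\|\dot y_t\|_1\le(1-\frac12\theta_t)\|\dot x_t\|_1$. Together,
\[
 \tfrac13\|\dot a_t\|_1+\|\dot y_t\|_1\le\|\dot x_t\|_1\le\|\dot y_{t-1}\|_1+\|\dot p^{(t)}\|_1.
\]
Summing over $t$ gives $\sum_t\|\dot a_t\|_1\le3\|\dot p\|_1$. Writing $a_t^u$ for the portions of $p_u$ and integrating, we arrive at
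\begin{equation}\label{eq:stable}
 \sum_t\|a_t^u-a_t^v\|_1\le6\,\delta(u,v).
\end{equation}

\emph{Step 4: rounding.} For each $t$, draw an infinite sequence of independent uniform points $(\omega,\xi)\in\Omega\times[0,1]$. The label of $u$ at level $t$ is the stereotype $\omega$ of the first point with $\xi<a^u_t(\omega)$. Two users get the same label if the first point below $\max\{a^u_t,a^v_t\}$ also lies below $\min\{a^u_t,a^v_t\}$. By~\eqref{eq:mass}, their labels differ with probability at most
\begin{equation}\label{eq:cut}
 \frac{\|a^u_t-a^v_t\|_1}{\|\max\{a^u_t,a^v_t\}\|_1}\le8\cdot2^{-t}\,\|a^u_t-a^v_t\|_1.
\end{equation}
Users with the same label $\omega$ at level $t$ lie in the support of $\omega\in\Omega_t$, so their distance is less than $2^{t+1}$. In particular, all labels at level $t_0$ are distinct. For $u\ne v$, let $\tau(u,v):=2^{t+2}$, where $t$ is the highest level at which their labels differ. As in appendix~\ref{app:hierarchy}, this is an ultrametric. If $t<0$, then the labels agree at level $t+1$, and so $\rho(u,v)<\tau(u,v)$. If $t=0$, then $\tau(u,v)=4>\rho(u,v)$. Finally, by~\eqref{eq:cut} and~\eqref{eq:stable},
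\[
 \EE\,\tau(u,v)\le\sum_t2^{t+2}\cdot8\cdot2^{-t}\,\|a^u_t-a^v_t\|_1\le192\,\delta(u,v).
\]
This is~\eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}

A finite metric embeds isometrically into $l_1$ if and only if it is a nonnegative combination of cut metrics, and deciding this for a rational metric is NP-hard; see~\cite{avis1991}. Let $\rho$ be an instance on $[U]$, scaled such that $\sum_{u<v}\rho(u,v)\le1$. Set $I=U$ and $Z=2$, and let $u$ like $i$ with probability $\rho(u,i)$. The observable user distance is $\rho$. Thus, a model with user distortion $1$ gives the isometric embedding $u\mapsto p_u/2$.

Conversely, assume that there are nonnegative weights on the nontrivial cuts such that $\rho(u,v)$ is the total weight of the cuts separating $u$ from $v$. By our scaling, the weights sum to at most $1$. For each side $X$ of each cut we introduce a stereotype which likes exactly the items outside $X$. The users in $X$ give it the weight of the cut, and all other users give it weight $0$. The remaining weight of every user goes to one common stereotype which likes nothing. This is a model of the table with $\delta(u,v)=\rho(u,v)$. \qed

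\end{document}
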